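# On the Limit Points of the Hooke–Jeeves Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for pattern search guarantees that the algorithm of Hooke and Jeeves has a stationary limit point. We ask whether all of its limit points are stationary, as they are when the pattern step is omitted. For continuously differentiable functions and bounded iterates, the answer is yes in dimensions one and two, and no in every higher dimension. With the usual halving of the step length and specially chosen starting points, the property fails for an explicit polynomial in three variables, and for an explicit polynomial in four variables with compact level sets. For a $C^\infty$ function of four variables with compact level sets, it fails from a set of starting points of positive measure. Restricting the pattern step to length $o(\sqrt{\Delta})$, where $\Delta$ is the step length parameter, restores the property in every dimension. No restriction of the form $c\sqrt{\Delta}$ does so.

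**Key words.** unconstrained optimization, direct search methods, pattern search, Hooke–Jeeves algorithm, coordinate search, convergence analysis, counterexamples

**AMS subject classifications.** 65K05, 90C56

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbf R^n} f(x)$$
and one of the oldest ways to solve it without derivatives, the algorithm of Hooke and Jeeves [7]. The algorithm is coordinate search with one addition: after a success, it repeats the previous displacement before it searches again. This addition is the *pattern step*.

Torczon [14] proved two theorems for pattern search on a continuously differentiable function with a compact level set. The first gives $\liminf\|\nabla f(x_k)\|=0$ and covers the Hooke–Jeeves algorithm. The second gives $\lim\|\nabla f(x_k)\|=0$. Among other things, it requires that steps be bounded by a multiple of the step length parameter $\Delta_k$, and that a successful step do as well as the best of the $2n$ basic trial steps. The Hooke–Jeeves algorithm meets neither requirement. Is this a gap in the analysis, or can the pattern step carry the iterates to nonstationary limit points?

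Later work, as far as we know, leaves this undecided. Coordinate search was already analyzed by Céa [3] and Polak [11]. The theory of Audet and Dennis [2] concerns limits of unsuccessful iterations. Results about the whole sequence rely on complete polling, sufficient decrease, or line searches; see [6, 8, 9]. The closest result is due to Audet [1], who showed that a generalized pattern search can have nonstationary limit points on a $C^1$ function. His examples exploit the freedom to design the method within the general framework. Here the method is prescribed, and only the function and the initial data can be chosen.

We show that the answer depends on the dimension. If $f$ is $C^1$, the iterates are bounded and $n\le2$, then $\nabla f(x_k)\to0$. If $n\ge 3$, this can fail even for a polynomial. The cause is the length of the pattern step, which can grow to the order of $\sqrt{\Delta_k}$ and no further. Exactly at this order, the iterates can coast along a level surface on which the gradient does not vanish.

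In §2 we state the algorithm. The convergence results are in §3 and the counterexamples in §4. In §5 we discuss related ideas from other methods, and §6 lists what remains open. The computation behind the polynomial examples is deferred to §7.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$th coordinate vector, and $s^i$ is the $i$th component of $s$. We write $T_i=i(i+1)/2$. Level sets are the sets $\{f\le c\}$.

## 2. The Hooke–Jeeves Algorithm

### 2.1. The Exploratory Moves

The *sweep* $S_\Delta(y)$ is computed as follows. For $i=1,\dots,n$ in turn, replace $y$ by $y+\Delta e_i$ if this strictly lowers $f$. If it does not, replace $y$ by $y-\Delta e_i$ if this strictly lowers $f$.

**Algorithm 1.** Let $x_0$, $\Delta_0>0$ and $\theta\in(0,1)$ be given, and set $s_{-1}=0$. For $k=0,1,\dots$:

- **a)** If $s_{k-1}\neq0$, compute $y=S_{\Delta_k}(x_k+s_{k-1})$. If $f(y)<f(x_k)$, set $x_{k+1}=y$.
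- **b)** If a) did not define $x_{k+1}$, set $x_{k+1}=S_{\Delta_k}(x_k)$.
- **c)** Set $s_k=x_{k+1}-x_k$. Set $\Delta_{k+1}=\Delta_k$ if $s_k\ne0$, and $\Delta_{k+1}=\theta\Delta_k$ otherwise.

This is the algorithm of [14, §5.3] with the identity as basis matrix. A general basis matrix $B$ amounts to replacing $f(x)$ by $f(Bx)$.

An iteration is a *pattern iteration* if a) defines $x_{k+1}$, and a *restart* otherwise. It is *unsuccessful* if $s_k=0$. The point from which a sweep starts is its *base*. The iterations that share one value of $\Delta_k$ form a *level*.

In §§2–3 we also allow a) to be skipped at any iteration. Skipping it always gives coordinate search.

### 2.2. The Length of the Steps

Within a level the iterates lie on a translated lattice, and $f$ decreases at each successful iteration. Hence, as in [14, Theorem 3.3], bounded iterates imply that every level is finite and that $\Delta_k\to0$.

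**Lemma 2.1.** *If the $i$th components of $x_0,\dots,x_{k+1}$ lie in an interval of length $D$, then $(s_k^i)^2\le 2D\Delta_k$.*

*Proof.* Let $a\le k$ be the last restart and put $\Delta=\Delta_k$. The steps $s_a,\dots,s_k$ lie in $\Delta\mathbf Z^n$. We have $\|s_a\|_\infty\le\Delta$, and consecutive steps differ by at most $\Delta$ in each component. If $|s_k^i|=c\Delta$, then the $i$th components of the last $c$ steps have the same sign, and their sizes are at least $\Delta,2\Delta,\dots,c\Delta$. Thus $c^2\Delta/2\le D$. $\square$

## 3. The Convergence Theory

Throughout this section, $f\in C^1(\mathbf R^n)$ and the iterates are bounded, as they are when the initial level set is compact. Then $\Delta_k\to0$, $s_k=O(\sqrt{\Delta_k})$, and $f(x_k)$ decreases to a limit $f_*$.

We use one observation repeatedly. If $\partial_if$ has constant sign $\sigma_i\ne0$ throughout the region of a sweep, then the sweep changes the $i$th component by $-\sigma_i\Delta$.

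### 3.1. The Restarts

**Lemma 3.1.** *The gradient $\nabla f(x_k)$ tends to zero along the restarts.*

*Proof.* Suppose that restarts $a_j\to\infty$ satisfy $x_{a_j}\to\bar x$, with $g=\nabla f(\bar x)\neq0$. Let $I=\{i:g^i\ne0\}$ and $\sigma_i=\operatorname{sign}g^i$. Choose $r>0$ so that on the ball $U$ of radius $2r$ about $\bar x$,
$$\operatorname{sign}\partial_if=\sigma_i\quad(i\in I),\qquad \|\nabla f-g\|_1\le\tfrac12\|g\|_1 .$$

Call a step $s$ *aligned* if, for some integer $l\geq1$, we have $s^i=-\sigma_il\Delta$ for $i\in I$ and $|s^i|\le l\Delta$ for $i\notin I$. By the mean value theorem, an aligned step inside $U$ lowers $f$ by at least $\frac12\|g\|_1\|s\|_\infty$.

For large $k$, an iteration that starts within $r$ of $\bar x$ examines only points of $U$. There a restart produces an aligned step. If $s_{k-1}$ is aligned, so is the step proposed in a).

Hence, for large $j$, the iterations from $a_j$ onward are successful with aligned steps until the iterates leave the ball of radius $r$. They do leave it, since each component in $I$ moves monotonically by at least $\Delta_{a_j}$ per iteration. So $f$ drops by at least $\|g\|_1r/(4\sqrt n)$ after iteration $a_j$. This contradicts the convergence of $f(x_k)$. $\square$

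### 3.2. The Limiting Trajectory

Suppose that $\|\nabla f(x_{k_j})\|\ge\delta>0$ for some indices $k_j\to\infty$. By Lemma 3.1 we may assume that these are pattern iterations. Let $a_j$ be the last restart before $k_j$. Every unsuccessful iteration is a restart, so $a_j\to\infty$. The iterations $a_j,\dots,k_j$ share one step length, which we write as $h_j^2$.

Put $t_k=(k-k_j)h_j$. Let $\gamma_j$ be the piecewise linear curve with $\gamma_j(t_k)=x_k$ for $a_j\le k\le k_j$, extended as a constant to the left of $t_{a_j}$.

The slopes $s_k/h_j$ are bounded, and consecutive slopes differ by at most $h_j$ in each component. Along a subsequence, therefore, $\gamma_j\to\gamma$ and $\gamma_j'\to\gamma'$ locally uniformly on $(-\infty,0]$. Each component $\gamma_i'$ of $\gamma'$ is Lipschitz with constant one. We may also assume that $t_{a_j}$ converges in $[-\infty,0]$.

We have $\nabla f(\gamma(0))\neq0$. Let $t_0<0$ be the last time at which $\nabla f(\gamma(t))=0$, with $t_0=-\infty$ if there is none. Put $J=(t_0,0)$.

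**Proposition 3.2.** *The following hold on $J$.*

1. *$f(\gamma(t))=f_*$.*
2. *If $\partial_if(\gamma(t))$ has sign $\sigma_i\neq0$, then $\gamma_i''=-\sigma_i$ near $t$. Moreover, for large $j$, $s_k^i-s_{k-1}^i=-\sigma_ih_j^2$ whenever $t_k$ is near $t$.*
3. *$\gamma'(t)\ne0$.*

*Proof.* Every $\gamma(t)$ is a limit point of the iterates, which gives 1.

If $\lim t_{a_j}$ is finite, then $\gamma$ is at a stationary point at that time, by Lemma 3.1. Thus $t_0\ge\lim t_{a_j}$, and times in $J$ correspond to pattern iterations. For these, $s_k-s_{k-1}$ is the displacement made by the sweep. This gives 2.

Finally, suppose $\gamma'(t_1)=0$ and put $g=\nabla f(\gamma(t_1))$. For $t$ slightly above $t_1$ we have $\gamma_i'(t)=-\sigma_i(t-t_1)$ if $g^i\ne0$, and $|\gamma_i'(t)|\le t-t_1$ otherwise. Hence $(f\circ\gamma)'(t)=-(t-t_1)(\|g\|_1+o(1))$, which contradicts 1. $\square$

### 3.3. The General Result

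**Theorem 3.3.** *Let $f\in C^1(\mathbf R^n)$ and let the iterates be bounded. If $\|s_k\|=o(\sqrt{\Delta_k})$, then $\nabla f(x_k)\to0$.*

*Proof.* Otherwise §3.2 produces a trajectory with $\gamma'\equiv0$, contrary to Proposition 3.2. $\square$

In particular, all limit points of coordinate search are stationary.

### 3.4. The Result in the Plane

**Theorem 3.4.** *Let $n\le2$, let $f\in C^1(\mathbf R^n)$, and let the iterates be bounded. Then $\nabla f(x_k)\to0$.*

*Proof.* Suppose not, and take $\gamma$ as above. On $J$, the nonzero vectors $\nabla f(\gamma)$ and $\gamma'$ are orthogonal. This is impossible for $n=1$, so let $n=2$.

*The velocity moves around a square.* Call $t\in J$ a *switching time* if a partial derivative vanishes at $\gamma(t)$. By orthogonality, this happens exactly when a component of $\gamma'(t)$ vanishes.

Suppose, say, that $\partial_1f(\gamma(t))=0$. Then $\gamma_2'(t)=0$, and $\gamma_2''=-\sigma_2$ near $t$. So $\gamma_2'$ changes sign at $t$, and switching times are isolated.

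Between switching times, $\gamma''=-(\sigma_1,\sigma_2)$, and orthogonality shows that $\sigma_1\gamma_1'$ and $\sigma_2\gamma_2'$ have opposite signs. One of $|\gamma_1'|$, $|\gamma_2'|$ therefore grows at unit rate while the other shrinks at unit rate.

It follows that $V=\|\gamma'\|_1>0$ is constant on $J$. The velocity $\gamma'$ travels around the square $\{\|v\|_1=V\}$ in one direction, spending time $V$ on each side.

*The time $t_0$ is finite.* Otherwise $\gamma'(t-2V)=-\gamma'(t)$ for all $t<0$, so $\gamma$ is periodic. Its image is then compact. By the implicit function theorem and $\gamma'\ne0$, the image is also relatively open in $\{f=f_*\}$.

The set of limit points of the iterates is connected, because the iterates are bounded and $s_k\to0$. It lies in $\{f=f_*\}$ and meets the image of $\gamma$, so it lies in that image. But it contains a stationary point by Lemma 3.1, and the image contains none.

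*The trajectory cannot leave a stationary point.* Switching times are $V$ apart, so some interval $(t_0,t_1)$ contains none. On that interval use the coordinates
$$u=\sigma_1x^1+\sigma_2x^2,\qquad v=\sigma_1x^1-\sigma_2x^2 .$$
Along $\gamma$ we have $u''=-2$ and $v'=\pm V$. So this arc of $\{f=f_*\}$ lies on a parabola $u=q(v)$.

Fix a compact subinterval $K$ of $(t_0,t_1)$ with nonempty interior. By Proposition 3.2, for large $j$ and $t_k\in K$, the coordinate $v(x_k)$ is affine in $k$ and $u(x_k)$ is quadratic in $k$. Hence
$$u(x_k)-q(v(x_k))=r_j(t_k)$$
for a polynomial $r_j$ of degree at most two. For large $j$, enlarging $K$ does not change $r_j$. The mean value theorem in the variable $u$ gives, uniformly for $t_k\in K$,
$$f(x_k)-f_*=\big(A(t_k)+o(1)\big)\,r_j(t_k),\qquad A(t)=\tfrac12\|\nabla f(\gamma(t))\|_1>0. \tag{1}$$

The left side is positive and decreasing in $k$, so $r_j\neq0$. Fix a norm on the quadratic polynomials and pass to a subsequence with $r_j/\|r_j\|\to\bar r\ne0$. By (1), the function $A\bar r$ is nonnegative and nonincreasing on $(t_0,t_1)$. It tends to zero as $t\downarrow t_0$, because $\gamma(t_0)$ is stationary. So $A\bar r\equiv0$, a contradiction. $\square$

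## 4. The Counterexamples

The last step of the proof shows what a counterexample needs. The iterates must gain speed on a set of stationary points and then leave that set along a parabola. On the way, they need a small decrease in $f$ that does not come from their distance to the parabola. A third variable can supply it.

From now on $\theta=\frac12$, and a) is never skipped unless we say so. Variables are swept in the order in which they are listed.

### 4.1. Polynomial Objectives

Define
$$\begin{aligned}
P&=4(x-y)^2-4(x+y)+1,\\
Q_1&=(x^2-w^2)(9x^2-w^2),\\
Q_2&=(y^2-w^2)(25y^2-w^2)(9y^2-49w^2),\\
F&=Q_1^2\,Q_2^2\,P\,(P+x^4y^4),\\
G&=(x-1-w)^2+c(y-2w)-1,\qquad\text{where } c(t)=3t^2-2t^3 .
\end{aligned}$$
With $R=10^4$ and $\rho=w^2+x^2+y^2+z^2-R^2-1$, put
$$\Phi(w,x,y)=w^2+F+w^{31}G,\qquad \Psi(w,x,y,z)=\Phi+\rho^{36}. \tag{2}$$
The polynomials $F$ and $\Phi$ have degrees 30 and 34. So the leading form of $\Psi$ is the 72nd power of the norm, and all level sets of $\Psi$ are compact.

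The curve $P=0$ is a parabola tangent to both axes. When $w<0$, the iterates accelerate along the $x$-axis from $(1,0)$, follow the parabola, and stop near $(0,1)$. When $w>0$, they return along the axes. The variable $z$ only follows the sphere $\rho=0$.

**Theorem 4.1.** *Let the objective be $\Phi$ or $\Psi$, and let $\Delta_0$ be a sufficiently small power of two. There is a starting point from which the iterates of Algorithm 1 are bounded and have a nonstationary limit point.*

*Consequently, a nonstationary limit point can occur for a $C^\infty$ function with compact level sets when $n\geq3$, and for a polynomial with compact level sets when $n\ge4$.*

The proof repeats one cycle at finer and finer scales. Let
$$p=(0,1,0,R),\qquad e=(5,1,1,0),\qquad d=(1,1,1,0),$$
with the last component dropped when the objective is $\Phi$. We prove the following proposition in §7.

**Proposition 4.2.** *There is $\bar\Delta>0$ with the following property. Let $m$ and $\Delta$ be powers of two, put $\varepsilon=1/(8m^2)$, and assume $16\varepsilon\le\Delta\le\bar\Delta$. There is $r(\varepsilon)>0$ such that the following holds whenever $\|\zeta\|\le r(\varepsilon)$.*

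*Suppose that the iterate is $p+\varepsilon e+\zeta$, the step length is $\Delta$, and the previous step is $0$ or $-\Delta d$. Then, after finitely many iterations, the iterate is $p+\zeta$, the step length is $\varepsilon$, and the previous step is $-\varepsilon d$.*

*The intermediate iterates, translated by $-\zeta$, satisfy $|w|,|x|,|y|\le3$. One of them has*
$$w=-3\varepsilon,\qquad x=\tfrac18(1-1/m)^2,\qquad y=\tfrac18(1+1/m)^2,$$
*and, in the case of $\Psi$, $\rho=O(\varepsilon)$.*

*Proof of Theorem 4.1.* Put $\varepsilon_0=\Delta_0\le\bar\Delta$. Choose numbers $\varepsilon_i=1/(8m_i^2)$, with each $m_i$ a power of two, such that $\varepsilon_i\le\varepsilon_{i-1}/16$ and $6\varepsilon_{i+1}\le r(\varepsilon_i)$ for $i\ge1$. Then $\zeta_i=\sum_{l>i}\varepsilon_le$ satisfies $\|\zeta_i\|\le r(\varepsilon_i)$ for $i\geq1$.

Start at $p+\zeta_0$. Proposition 4.2 carries $p+\zeta_{i-1}=p+\varepsilon_ie+\zeta_i$ to $p+\zeta_i$, and its conclusion is the hypothesis for the next cycle. The iterates are therefore bounded. They have a limit point with $(w,x,y)=(0,\frac18,\frac18)$ and, in the case of $\Psi$, with $\rho=0$.

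At that point $P=0$. The derivative of the objective with respect to $x$ is
$$Q_1^2Q_2^2x^4y^4\,\partial_xP=-4\,Q_1^2Q_2^2x^4y^4\neq0 .$$

For the $C^\infty$ statement, use a cutoff function to replace $\Phi$ by the squared norm outside a large box. For higher dimensions, add the squares of further variables and start those variables at zero. They never move. $\square$

**Corollary 4.3.** *Modify Algorithm 1 by skipping a) whenever $\|s_{k-1}\|>\kappa(\Delta_k)$.*

1. *If $\kappa(\Delta)=o(\sqrt\Delta)$, then $\nabla f(x_k)\to0$ whenever $f$ is $C^1$ and the iterates are bounded. This holds for all $n$ and $\theta$.*
2. *If $\kappa(\Delta)=c\sqrt\Delta$ with $c>0$, and $n\ge3$, then for some polynomial and initial data the iterates are bounded and have a nonstationary limit point.*

*Proof.* In case 1, $\|s_k\|\le\kappa(\Delta_k)+\sqrt n\Delta_k$, so Theorem 3.3 applies.

For case 2, the run in Theorem 4.1 satisfies $\|s_k\|\le C\sqrt{\Delta_k}$ by Lemma 2.1. Replace the objective $f$ by $f(\cdot/\lambda)$, and multiply the starting point and $\Delta_0$ by $\lambda$. This replaces $C$ by $C\sqrt\lambda$. For small $\lambda$ the restriction is never active. $\square$

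### 4.2. A Set of Starting Points of Positive Measure

The polynomial examples use an exact relation between the starting point and the mesh. Smooth examples do not need one.

**Theorem 4.4.** *There are a function $f\in C^\infty(\mathbf R^4)$ with compact level sets, a number $\Delta_0>0$, and a set of starting points of positive Lebesgue measure from each of which Algorithm 1 has a nonstationary limit point.*

*Proof.* The variables are $(w,v,x,y)$, and we write $\xi=(v,x,y)$. The size of $w$ will select a target toward which $\xi$ moves.

*The base function.* For $0\le t\le\frac72$, define the path $\eta(t)=(x(t),y(t))$ by
$$y(t)=\tfrac12t^2,\qquad x(t)=\begin{cases}2-\frac12t^2,&t\le2,\\ \frac12(t-4)^2-2,&t\ge2.\end{cases}$$
For $t\geq2$ it lies on the parabola $N=0$, where $N=(y-x+6)^2/32-y$.

Let $\mathcal D$ be the closed disc of radius $\frac14$ about $\eta(3)=(-\frac32,\frac92)$. On $\mathcal D$, both partial derivatives of $N$ are negative, and $\frac52<x+y<\frac72$. Choose three smooth functions:

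- $\chi\ge0$ is supported in $\mathcal D$ and positive at its center.
- $\tau$ equals $1$ on $(-\infty,\frac52]$, equals $0$ on $[\frac72,\infty)$, and has $\tau'<0$ in between.
- $V$ vanishes on $(-\infty,0]$ and equals $c_i=\exp(-i^2)$ near $[4^{-i},2\cdot4^{-i}]$ for each $i\geq 0$.

The function $V$ exists because $c_i$ decays faster than every power of $4^{-i}$. Put
$$f_0(\xi)=\chi(x,y)N(x,y)+\tau(x+y)V(v)+\big(1-\tau(x+y)\big)V(v/2).$$
For $v$ near $4^{-i}$,
$$f_0=\chi N+c_{i+1}+(c_i-c_{i+1})\,\tau(x+y). \tag{3}$$
Also, $f_0=c_{i+1}$ near the polygonal path $\Gamma_i$ with successive vertices
$$(4^{-i},0,8),\quad(\tfrac124^{-i},0,8),\quad(\tfrac124^{-i},2,0),\quad(4^{-i-1},2,0).$$

*The targets.* Define $q_0,q_1,\dots$ starting from $q_0=(1,2,0)$. The target $(4^{-i},2,0)$ is followed directly by $(4^{-i},0,8)$; we call this transition a *flight*. Then come finitely many targets along $\Gamma_i$, ending at $(4^{-i-1},2,0)$. We space them so closely that $f_0$ is constant on the ball of radius $2\|q_j-q_{j-1}\|$ about $q_j$.

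**Claim.** *For each $j\geq1$ there is $\bar\Delta_j>0$ such that the following holds for all $\Delta\le\bar\Delta_j$ and all $\mu>0$. A level of Algorithm 1 for $f_0+\mu\|\xi-q_j\|^2$ that starts within $\Delta$ of $q_{j-1}$ or $q_j$ ends within $\Delta/2$ of $q_j$, in the maximum norm. A flight passes within $1/j$ of $(4^{-i},-\frac32,\frac92)$.*

Suppose first that the level is not a flight. The steps are $O(\sqrt\Delta)$ by Lemma 2.1, and accepted points move closer to $q_j$. So all examined points stay in a ball on which $f_0$ is constant. An unsuccessful iteration there has each component within $\Delta/2$ of the target.

In a flight, (3) does not depend on $v$. Every sweep therefore puts $v$ at a lattice point nearest to $4^{-i}$.

Consider the sequence in which each sweep adds $\Delta$ to $y$ and moves $x$ by $\Delta$ toward $0$. At most one of its bases has $|x|\le\Delta/2$, and there we allow any move in $x$. In the time $t=k\sqrt\Delta$, its positions and velocities agree with $\eta$ and $\eta'$ up to $O(\sqrt\Delta)$. We check that the algorithm generates such a sequence for $t\le\frac72$.

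The sweeps make these moves. While $x+y<\frac52$, the function $f_0$ is constant. Afterwards $x<0$ and $y<8$, and $\partial_xf_0,\partial_yf_0\le0$ near the path. On $\mathcal D$ this last fact holds because $N=O(\sqrt\Delta)$ while $\tau'$ is bounded away from zero.

The steps are also accepted, because both terms of the objective behave correctly:

- The distance to $q_j$ decreases. For $t\le1$, both $|x|$ and $|y-8|$ decrease. For $1\le t\le\frac72$, we have $xx'+(y-8)y'<0$. On $[2,\frac72]$ this follows from $xx'\le2(4-t)$ and $(y-8)y'\le-6(4-t)$.
- The function $f_0$ does not increase. The term containing $\tau$ never increases. On a step that meets $\mathcal D$, that term drops by a positive multiple of $\sqrt\Delta$. On the same step $\chi N$ changes by $O(\Delta)$, since $\chi N$ vanishes along $\eta$.

Finally, $\eta(\frac72)$ is within $2.7$ of $(0,8)$, and (3) is constant on the disc of radius $3$ about $(0,8)$. The argument for the first case now finishes the level. This proves the claim.

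*The objective.* Choose $\delta_j>0$ with $\delta_1<1/100$, $\delta_j\le\bar\Delta_j^2$ and $\delta_{j+1}\le\delta_j^3$. Let $\beta_j\geq0$ be smooth and positive exactly on the band $\delta_{j+1}<|w|<\delta_j$. On the box $[-20,20]^4$ put
$$f=w^2+f_0(\xi)+\sum_{j\geq1}\mu_j\beta_j(w)\|\xi-q_j\|^2 .$$
Take $\mu_j>0$ so small that, on this box, the $j$th term is at most $w^4$ and has $C^j$ norm at most $2^{-j}$. Then $f$ is $C^\infty$. Use a cutoff function outside $[-15,15]^4$ to extend $f$ with compact level sets.

*The starting points.* Let $\Delta_0=\delta_1$, and in this paragraph and the next write $\Delta_l=2^{-l}\Delta_0$ for the step length of level $l$. Take any $\xi_0$ within $\Delta_0$ of $q_0$ in the maximum norm. Take $|w_0|<\Delta_0/2$ with
$$\operatorname{dist}(w_0,\Delta_l\mathbf Z)\ge\Delta_l^2\qquad\text{for all }l\geq0 .$$
This excludes a fraction at most $\sum_l2\Delta_l=4\Delta_0<1$ of the values of $w_0$. Let $\omega_l$ be the point of $w_0+\Delta_l\mathbf Z$ nearest to zero. Exclude also the countably many $w_0$ for which some $|\omega_l|$ equals some $\delta_j$.

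*The run.* The squares of adjacent points $w$ and $w+\Delta_l$ of that lattice differ by $2\Delta_l|w+\Delta_{l+1}|\ge\Delta_l^3/2$. This exceeds $w^4$ for $|w|\leq\frac52\Delta_l$, so the moves in $w$ are decided by $w^2$. Every sweep of level $l$ therefore begins by setting $w=\omega_l$. The variable $\xi$ then performs a level of the kind described in the claim, for the index $j$ of the band containing $\omega_l$. The claim applies because $\Delta_l\le|\omega_l|^{1/2}\le\bar\Delta_j$.

The numbers $|\omega_l|$ are nonincreasing and tend to zero. No band is skipped, since the first level with $\Delta_l\le\delta_j$ has $\delta_j>|\omega_l|\ge\delta_j^2/4>\delta_{j+1}$. By induction, every flight takes place. Hence $(0,0,-\frac32,\frac92)$ is a limit point, and the gradient there is $(0,0,\chi\nabla N)\ne0$. $\square$

## 5. Parallels with Other Methods

The pattern step is a form of momentum, and b) resembles the restart on an increase in $f$ studied by O'Donoghue and Candès [10]. The time scale $\sqrt\Delta$ in §3.2 is the one that Su, Boyd and Candès [13] used to derive a differential equation for Nesterov's method. Their equation is damped and is driven by the gradient. The equation in Proposition 3.2 is undamped and is driven by the signs of the partial derivatives. It therefore permits motion at a constant value of $f$ through nonstationary points.

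Nonstationary cycles for classical methods go back to Powell's examples for exact coordinate minimization [12], and Dai [4] gave a polynomial example for the BFGS method. Those methods use line searches. For Algorithm 1, the lattice always produces some stationary limit point, so the iterates must come to rest between their excursions.

The recursion for $z$ in §7.3 is that of a second-order sigma-delta quantizer; see [5].

## 6. Conclusions

For $C^1$ functions and bounded iterates, the weak convergence theorem of [14] can be strengthened for the Hooke–Jeeves algorithm exactly when $n\le2$. In higher dimensions, limiting the length of the pattern step is enough to obtain the strong conclusion. The limit $\Delta^{2/3}$, for example, works without complete polling or sufficient decrease, and it allows unbounded columns in the generating matrix.

Our counterexamples use $\theta=\frac12$. We have not determined whether a polynomial counterexample with compact level sets exists when $n=3$. Nor do we know whether failure on a set of positive measure can occur when $n=3$, or for a polynomial in any dimension.

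## 7. Appendix

We prove Proposition 4.2. Constants in $O(\cdot)$ are absolute, and $\bar\Delta$ is taken sufficiently small, so that $m$ is large. Statements about $z$ and $\rho$ are to be ignored when the objective is $\Phi$.

### 7.1. Comparisons on the Lattice

Let $\varphi$ be the objective, and let $\mathcal L$ be the finite set of points of $\varepsilon\mathbf Z^n$ with $|w|,|x|,|y|\le4$ and $|z-R|\le1$. Choose $r(\varepsilon)$ so small that, for $\|\zeta\|\le r(\varepsilon)$, the function $g=\varphi(\cdot+\zeta)$ preserves all strict inequalities between values of $\varphi$ on $\mathcal L$. It suffices to follow Algorithm 1 for $g$, starting from $p+\varepsilon e$. No use will be made of how $g$ resolves ties.

Since $1/\varepsilon$ is an integer, on $\mathcal L$ we have
$$P\in\varepsilon^2\mathbf Z,\qquad F\in\varepsilon^{30}\mathbf Z,\qquad\Phi\in\varepsilon^{34}\mathbf Z .$$
This gives the following rules for $X,X'\in\mathcal L$.

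- **(A)** If $\Phi(X)<\Phi(X')$ and $\rho(X)=O(\varepsilon)$, then $g(X)<g(X')$.
- **(B)** Points with the same nonzero $w=O(\varepsilon)$ are ordered under $\Phi$ first by $F$, and then by $\operatorname{sign}(w)G$.
- **(C)** Suppose that $P=O(\varepsilon)$ or $\min(|x|,|y|)=O(\sqrt\varepsilon)$. A move between two values $w=O(\varepsilon)$ changes $F+w^{31}G$ by $O(\varepsilon^3)$. So it is decided by $w^2$, unless the two squares are equal.
- **(D)** If $\min(|x|,|y|)=O(\varepsilon)$, then $P(P+x^4y^4)>0$ unless $P=0$.

For (C), note in the first case that $Q_1$ and $Q_2$ are polynomials in $w^2$. In the second case $F=O(\varepsilon^4)$. Every base in §§7.4–7.6 satisfies the hypothesis of (C).

We also use the identities
$$P=(2x-2y-1)^2-8y=(2y-2x-1)^2-8x. \tag{4}$$
In particular, $P>0$ if $x<0$ or $y<0$.

### 7.2. The Levels with $\Delta\ge16\varepsilon$

Let $X=p+\varepsilon e$, so that $(w,x,y)=(5\varepsilon,1+\varepsilon,\varepsilon)$. Then $F(X)=0$ and $\rho(X)=O(\varepsilon)$. Also $F\ge0$ near $p$. We claim that $g(X+\Delta u)>g(X)$ for every nonzero integer vector $u$ with $\|u\|_\infty\le2$.

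- If $w$ changes, then $w^2$ grows by at least $\frac38\Delta^2$, while $w^{31}G=O(\Delta^{31})$.
- If $w$ is fixed and $y$ changes, then $|y|\geq15\varepsilon$. So $Q_2\ne0$ and $F>0$.
- If $w$ and $y$ are fixed and $x$ changes, then $F$ remains zero and $G$ grows.
- If only $z$ changes, then $|\rho|$ grows.

The claim follows from (A) and (B). All these levels, including the possible initial pattern step, are therefore unsuccessful. Level $8\varepsilon$ starts at $X$.

### 7.3. The Variable $z$

We show that $\rho=O(\varepsilon)$ at all points examined in the remaining four levels, as long as the iterates so far satisfy $|w|,|x|,|y|\le3$. That bound is verified in §§7.4–7.6, and the two arguments form one induction on the iterations.

Let $Z=(R^2+1-w^2-x^2-y^2)^{1/2}$. Let $E$ and $E^-$ be the values of $(z-Z)/\Delta$ at the current and previous iterates, with $E^-=E$ for a restart.

On the relevant box, $\|\nabla Z\|_1\le15/R$ and $\|\nabla^2Z\|\le2/R$. By Lemma 2.1, the $(w,x,y)$ part of a step has squared norm at most $36\Delta$. Just before the move in $z$, the value of $(z-Z)/\Delta$ is thus
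$$U=2E-E^-+\nu,\qquad|\nu|\le87/R<0.01 .$$
The move in $z$ minimizes $|\rho|=|z-Z|(z+Z)$ over three adjacent lattice points. The resulting value $E'$ lies in $\{U-1,U,U+1\}$. It satisfies $|E'|\le0.51$ if $|U|\le1.5$, and $E'=U-\operatorname{sign}U$ otherwise.

The conditions
$$|E|\le0.6,\qquad|E^-|\le0.6,\qquad|2E-E^-|\le1.59 \tag{5}$$
are preserved. Indeed, $|U|\le1.6$ gives $|E'|\le0.6$. By symmetry it remains to exclude $2E'-E>1.59$, which would force $E'>0.49$.

- If $E'\le0.51$, then $E<-0.57$. Hence $U<-0.53$ and $E'<0.47$, a contradiction.
- If $E'>0.51$, then $U>1.5$. Hence $E>0$ and $2E'-E<1.2$, a contradiction.

A restart also preserves (5).

Each of the four levels starts at a point with $|Z-R|\le8\varepsilon/R$, as the positions found below show. The first starts with $z=R$. If a level starts with $z=R$, then $z\in R+\Delta\mathbf Z$ throughout it, and (5) forces $z=R$ at its end. So (5) holds at the start of every level.

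By (A), we may now ignore $z$. A move is accepted if it lowers $\Phi$ and rejected if it raises $\Phi$.

### 7.4. The Level $\Delta=8\varepsilon$

By (C), every sweep first sets $w=-3\varepsilon$. Put $h=8\varepsilon=1/m^2$ and write
$$x=ha+\varepsilon,\qquad y=hb+\varepsilon,\qquad a,b\in\mathbf Z .$$
The level starts at $(a,b)=(m^2,0)$. On this lattice, $Q_1=0$ exactly when $a=0$, and $Q_2=0$ exactly when $b=-1$.

When values of $F$ tie, (B) prefers larger $G$. This means smaller $a$ in the range $a\le m^2-1$, and larger $b$ in the range $-1\le b\le m^2-1$.

By (4),
$$\pi(a,b):=P/h=\frac{(2(a-b)-m^2)^2}{m^2}-8b-1 .$$
This vanishes at the points $A_i=(T_{m-1-i},T_i)$, whose second difference in $i$ is $(1,1)$.

*Iterations $1$ and $2$.* Near $x=1$, on the rows $b=0$ and $b=-2$, the function $F$ is positive and increasing in $x$. There it is also larger on row $1$ than on row $0$, because $|Q_2|$ is larger by a factor of 756.

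The first sweep therefore ends at $(m^2-1,-1)$. The second has base $(m^2-2,-2)$ and ends at $(m^2-3,-1)$. Both points are accepted.

*Iterations $3\le k\le m-1$.* The base is $(m^2-T_k+1,-1)$. On this row $F=0$, so the sweep lowers $a$ to $m^2-T_k$.

If $k<m-1$, then $a>T_m$, because $m^2=T_m+T_{m-1}$. So $P>0$ and $F>0$ on the rows $0$ and $-2$, and $b$ does not change.

If $k=m-1$, then $a=T_m$. The trial point $(T_m,0)=A_{-1}$ has $F=0$ and is preferred. All these iterations are accepted.

*Iteration $m$.* The base is $(T_{m-1}+1,1)$. For $l=0,\pm1$,
$$\pi(T_{m-1}+1+l,\,1)=(1-2l/m)^2-9 .$$
On this row $x^4y^4=O(h^4)$, and a unit change in $a$ multiplies $Q_1$ by $1+O(h)$. So the ratio of $F$ at these points to $F$ at the base is $1+l/m+O(m^{-2})$. The sweep lowers $a$ to $T_{m-1}$.

Raising $b$ increases $|Q_2|$ and changes $\pi$ from about $-8$ to about $-16$, so it increases $F$. Lowering $b$ gives $A_0$, where $F=0$. Thus $A_0$ is the next iterate.

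*The parabola.* Suppose that the last two iterates are $A_{i-2}$ and $A_{i-1}$, where $1\le i\le m-3$. Put $j=m-1-i$, so that $2\le j\le m-2$.

The base is $A_i-(1,1)$, where $\pi=8$ and $F>0$. The first trial point in $x$ is $A_i-(0,1)$. There $F>0$ and $\pi=8\lambda$, with
$$0<\lambda=\frac{2j+1}{2m}+\frac1{2m^2}\le\frac{j+1}m<1 .$$
This trial raises $a$ from $T_j-1$ to $T_j\geq3$, which multiplies $Q_1^2$ and $x^4$ by $1+O(j^{-2})$. Hence, for an absolute constant $C$,
$$\frac{F(A_i-(0,1))}{F(A_i-(1,1))}\le\frac{j+1}m\Big(1+\frac C{j^2}\Big)\le\frac{j+1+2C/j}{m}<1 .$$
The last inequality follows from $j\le m-2$ if $j>2C$, and from $m$ being large if $j\le2C$.

So this trial succeeds. The next trial reaches $A_i$, where $F=0$, and $A_i$ is accepted because $G$ has grown. The iterate $A_{m/2}$ is the point named in Proposition 4.2.

*The end of the level.* After $A_{m-3}$ the base is $(0,T_{m-2}-1)$, where $F=0$. Both trials in $x$ have $P>0$ and $F>0$, so they fail. The sweep raises $b$, and $(0,T_{m-2})$ is accepted.

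The next base has $a=-3$. Its sweep ends with $x<0$ and hence $F>0$, so the algorithm restarts.

From then on the iterates stay on the column $a=0$. Indeed, $F>0$ at $a=-1$. At $a=1$ we have $F\geq0$ by (D), and $G$ is smaller.

On this column $c(y+6\varepsilon)$ does not decrease, the steps are $O(\sqrt\varepsilon)$, and $y$ starts near $\frac12$. So $y$ stays in $[0.4,1.4]$. The only lattice point in this range without a better neighbor is $y=1-7\varepsilon$. The level ends at
$$(w,x,y)=(-3\varepsilon,\ \varepsilon,\ 1-7\varepsilon).$$

### 7.5. The Level $\Delta=4\varepsilon$

By (C), every sweep first sets $w=\varepsilon$. Now $x,y\in\varepsilon(4\mathbf Z+1)$, and $Q_1Q_2$ vanishes exactly on the cross
$$\mathcal C=\{x=\varepsilon\}\cup\{y=\varepsilon\}.$$
Ties in $F$ are resolved in favor of smaller $G$.

A lattice point adjacent to $\mathcal C$, but not on it, has $x$ or $y$ equal to $-3\varepsilon$ or $5\varepsilon$. In the first case $P>0$. In the second, (4) shows that $P$ is the square of a rational number minus $5/m^2$, so $P\ne0$. In both cases $F>0$ by (D). Thus a sweep with base on $\mathcal C$ stays on $\mathcal C$.

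If the last two iterates lie on the same line of $\mathcal C$, then so does the next base. Otherwise both lie within $O(\sqrt\varepsilon)$ of the origin. There $P>0$, so $F>0$ off $\mathcal C$, and only a point of $\mathcal C$ can be accepted. All iterates of this level therefore lie on $\mathcal C$.

Initially $y-2\varepsilon=1-9\varepsilon$, and $c$ is increasing on $[0,1]$. So each iteration lowers $y$ and is accepted, at least until $y\le0.4$. From then on $G\le0.4$. Since the steps are $O(\sqrt\varepsilon)$, the iterates are confined to
$$\{x=\varepsilon,\ -0.4\le y\le0.5\}\ \cup\ \{y=\varepsilon,\ -0.2\le x\le2.2\}.$$

A point of this set with $y\ne\varepsilon$ is improved by moving $y$ toward $\varepsilon$. A point with $y=\varepsilon$ and $x\neq1+\varepsilon$ is improved by moving $x$ toward $1+\varepsilon$. The level therefore ends at
$$(w,x,y)=(\varepsilon,\ 1+\varepsilon,\ \varepsilon).$$

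### 7.6. The Levels $\Delta=2\varepsilon$ and $\Delta=\varepsilon$

At step length $2\varepsilon$, every trial fails:

- The trial $w=3\varepsilon$ fails by (C).
- The trial $w=-\varepsilon$ leaves $w^2$ and $F$ unchanged. It raises $w^{31}G$, because $G$ is close to $-1$.
- Both trials in $x$, and the trial $y=-\varepsilon$, keep $F=0$ and raise $G$.
- The trial $y=3\varepsilon$ makes $F>0$.
- Both trials in $z$ raise $|\rho|$.

At step length $\varepsilon$, the sweep first sets $w=0$, by (C). Then
$$\Phi=(2025\,x^4y^6)^2\,P\,(P+x^4y^4).$$
For $y=\varepsilon$ this is increasing in $x$ near $1$, so the sweep sets $x=1$. The trial $y=2\varepsilon$ raises $\Phi$, and the trial $y=0$ lowers it to zero. Finally, $z=R$ gives $\rho=0$, so $z$ does not move.

The new iterate is $p$, and the step just taken is $-\varepsilon d$. This proves Proposition 4.2. $\square$

## References

[1] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

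[2] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[3] J. Céa, *Optimisation: théorie et algorithmes*, Dunod, Paris, 1971.

[4] Y.-H. Dai, *A perfect example for the BFGS method*, Math. Program., 138 (2013), pp. 501–530.

[5] I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order*, Ann. of Math., 158 (2003), pp. 679–710.

[6] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[7] R. Hooke and T. A. Jeeves, *"Direct search" solution of numerical and statistical problems*, J. Assoc. Comput. Mach., 8 (1961), pp. 212–229.

[8] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

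[9] S. Lucidi and M. Sciandrone, *On the global convergence of derivative-free methods for unconstrained optimization*, SIAM J. Optim., 13 (2002), pp. 97–116.

[10] B. O'Donoghue and E. Candès, *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math., 15 (2015), pp. 715–732.

[11] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[12] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Program., 4 (1973), pp. 193–201.

[13] W. Su, S. Boyd, and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights*, J. Mach. Learn. Res., 17 (2016), no. 153, pp. 1–43.

[14] V. Torczon, *On the convergence of pattern search algorithms*, Tech. Report CRPC-TR93322, Rice University, 1993; revised in SIAM J. Optim., 7 (1997), pp. 1–25. Section and theorem numbers refer to the report.
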